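# KPZ scaling and asymptotic eigenfunctions for self-repellent random walks and Event Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-repellent random walk on $\mathbb Z_n$, or equivalently Event Chain Monte Carlo without refreshment for a ring of $n$ oscillators, when the ring carries a tension $b$. For the harmonic chain and bounded $b$, we prove that the relaxation time is $\Omega(n^{3/2}+b^2n^{5/2})$, and that from time $n^{3/2}+b^2n^{5/2}$ on the stationary walker has diffusivity $\Theta(\sqrt n)$. For fixed $b\neq0$ these are the Kardar–Parisi–Zhang (KPZ) exponents. For $b$ proportional to $n^{-1/2}$, including $b=0$, and every symmetric single-well $C^1$ potential of at least linear growth, we construct infinitely many asymptotic eigenfunctions on the time scale $n^{3/2}$. They are Fredholm determinants and do not depend on the potential. They give all long-time cumulants of the winding of any scaling limit of the walk, in particular the diffusion constant $\sqrt\pi/2$, and an explicit crossover to the KPZ regime. We prove neither an upper bound on the relaxation time nor completeness of the eigenfunctions.

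## 1 Introduction

Eberle and Lörler [7] showed that the self-repellent random walk and its local time form a second-order lift of a stochastic heat equation. They deduced that the relaxation time is $\Omega(n^{3/2})$, and proved the bound $O(n^2)$ when refreshments are added. Finer predictions, such as a slowdown to $n^{5/2}$ under tension, come from simulations and from the Bethe ansatz for the lifted totally asymmetric exclusion process (lifted TASEP) [8, 9, 12]. No such solution is known for the harmonic chain. We show that much of the integrable structure survives nevertheless. It is carried by Brownian paths that stay above the local time profile.

### 1.1 Self-repellent random walks under tension

Throughout, $W\in C^1(\mathbb R)$ is even, non-decreasing on $[0,\infty)$, and satisfies $\liminf_{y\to\infty}W(y)/y>0$. Let $\rho(dy)\propto e^{-W(y)}dy$, with variance $\sigma^2$. Fix a *tension* $b\in\mathbb R$. For $\ell\in\mathbb R^n$, indexed periodically, put
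$$\ell_i'=\ell_{i+1}-\ell_i,\qquad v_i=\ell_i'-b .$$
We consider the Markov process $(L(t),X(t))$ on $\mathbb R^n\times\mathbb Z$ with generator
$$\hat{\mathfrak L}f(\ell,i)=\partial_{\ell_i}f(\ell,i)+W'(v_i)_-\,\nabla f(\ell,i)-W'(v_{i-1})_+\,\nabla f(\ell,i-1),$$
where $\nabla f(\ell,i)=f(\ell,i+1)-f(\ell,i)$. Thus $L(t)-L(0)$ is the local time of $X \bmod n$, and $X$ records the winding around the circle.

Let $\mathcal L(t)=L(t)-t/n$, and let $\mu\propto\exp(-\sum_iW(v_i))\,d\ell$ on the space of mean-zero vectors. By the integration by parts in [7, Lemma 1 and Section 2.1], $\hat\mu=\mu\otimes\mathrm{Unif}(\mathbb Z_n)$ is invariant for $(\mathcal L,X\bmod n)$. We always start from $\hat\mu$, with $0\le X(0)<n$. We write $\hat P_t$ for the transition semigroup and
$$t_{\rm rel}=\inf\{t\ge0:\|\hat P_t\|_{L^2_0(\hat\mu)\to L^2_0(\hat\mu)}\le e^{-1}\},$$
where $L_0^2$ denotes the mean-zero functions.

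The walk of [7] is the case $W(y)=y^2/2$, $b=0$. For this potential $\mu$ does not depend on $b$, so the tension changes only the dynamics. It is the *factor field* of [14].

### 1.2 Bounds for the harmonic chain

**Theorem 1.** *Let $W(y)=y^2/2$, $b_0<\infty$ and $T_n=n^{3/2}+b^2n^{5/2}$. There are $c,C,n_0>0$, depending only on $b_0$, such that for all $n\ge n_0$ and $|b|\le b_0$:*

*(i) $t_{\rm rel}\ge c\,T_n$.*

*(ii) $c\sqrt n\;t\le\operatorname{Var}(X(t)-X(0))\le C\sqrt n\;t$ for all $t\ge T_n$.*

**Remark 2.** For fixed $b\ne0$, one tour of the circle takes time about $n/|b|$. Part (i) then says that relaxation needs at least of order $n^{3/2}$ tours. This is the lower half of the KPZ scaling $n^{5/2}$ found numerically by Krauth [12]. Part (ii) says that the number of tours gains a variance of order $n^{-1/2}$ per tour, like the current of TASEP on a ring [4].

The proof uses the expected maximum of the difference between the profile and an independent copy. This functional appears in the work of Mallick and Prolhac [15] on TASEP. The Brownian wedge exponent in Lemma 8 was used for the KPZ equation by Dunlap, Gu and Komorowski [6]. The new ingredient is an exact identity for the walk, Lemma 9.

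### 1.3 Exact asymptotics for weak tension

Now let $W$ be general, fix $s\in\mathbb R$, and take $b=s\sigma/\sqrt n$. Define $Z^n_t=(\ell^n_t,X^n_t)$ by
$$\ell^n_t(x)=\frac{L_{nx}(t\sigma n^{3/2})}{\sigma\sqrt n},\qquad X^n_t=\frac{X(t\sigma n^{3/2})}n,$$
with linear interpolation in $x\in\mathbb T=\mathbb R/\mathbb Z$. Under this scaling $\hat\mu$ converges to $\hat\mu_\infty$, the law of a Brownian bridge minus its average together with an independent uniform point of $\mathbb T$.

The results are expressed through the entire function
$$a_z(\xi)=1+z(\xi-s)e^{\xi^2/2}.$$
Let $\Omega$ be the set of $z\in\mathbb C$ for which $a_z(i\mathbb R)$ avoids $(-\infty,0]$. It is open and star-shaped about $0$. A *root configuration* consists of $z\in\Omega$, an integer $m\ge0$, and distinct zeros $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$ of $a_z$ with $\operatorname{Re}\eta_j<0<\operatorname{Re}\xi_j$. Using the principal logarithm, set
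$$I[g]=\frac1{2\pi i}\int_{i\mathbb R}g'(\xi)\log a_z(\xi)\,d\xi-\sum_{j=1}^m\big(g(\xi_j)-g(\eta_j)\big),\qquad \lambda=I[\xi],\quad\theta=I[\xi^2/2].\tag{1}$$

**Theorem 3 (Asymptotic eigenfunctions).** *For each root configuration with $e^\theta=1$ there is a non-zero, almost everywhere continuous $f\in L^2(\hat\mu_\infty)$, independent of $W$, with the following property. If $f_n$ denotes $f$ evaluated at the rescaled state, then $\|f_n\|_{L^2(\hat\mu)}\to\|f\|_{L^2(\hat\mu_\infty)}$ and*
$$\big\|\hat P_{t\sigma n^{3/2}}f_n-e^{\lambda t}f_n\big\|_{L^2(\hat\mu)}\to0\qquad\text{for all }t\ge0 .$$
*For every $s$, infinitely many values of $\lambda$ arise in this way.*

The function $f$ is given by the determinant (7) below.

For $m=0$ we have $\theta=-z/\sqrt{2\pi}+O(z^2)$, so $\lambda=\Lambda_s(\theta)$ for a function $\Lambda_s$ analytic near $0$. For example, $\Lambda_0$ has the parametrisation
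$$\theta=-\frac1{2\pi}\int_{\mathbb R}k\arctan\big(zke^{-k^2/2}\big)\,dk,\qquad\Lambda_0=\frac1{4\pi}\int_{\mathbb R}\log\big(1+z^2k^2e^{-k^2}\big)\,dk .$$

**Theorem 4 (Winding).** *The processes $Z^n$ are tight, and their limit points $(\ell_t,X_t)$ are continuous. For every limit point and all real $\theta$ in a neighbourhood of $0$ depending only on $s$,*
$$\lim_{t\to\infty}t^{-1}\log\mathbb E\,e^{\theta X_t}=\Lambda_s(\theta).$$
*Moreover, $(X_t-st)/\sqrt t$ converges in law, with all moments, to $\mathcal N(0,\sqrt\pi/2)$.*

To describe large $s$, put $\nu=(\pi^2u^{-2}-u^2)/2$. Let $u>0$ be the solution of $\int\log(1+e^{\nu-k^2/2})\,dk=4\pi u$, which is unique by monotonicity, and let
$$\kappa=\frac{2\pi^2}u-\frac{2u^3}3-\frac1{2\pi}\int_{\mathbb R}k^2\log\big(1+e^{\nu-k^2/2}\big)\,dk .$$
Numerically, $u\approx1.095$ and $\kappa\approx13.0$.

**Theorem 5 (Crossover).** *As $s\to\infty$, the following hold.*

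*(i) Theorem 3 provides an eigenvalue $\lambda=2\pi i/s-(\kappa+o(1))/s^2$.*

*(ii) The Taylor coefficients of $w\mapsto s^2(\Lambda_s(w/s)-w)$ converge to those of $\mathcal G(w)-w$, where $\mathcal G$ is defined by*
$$\sqrt{2\pi}\,w=-\mathrm{Li}_{3/2}(-\zeta),\qquad\sqrt{2\pi}\,\mathcal G=-\mathrm{Li}_{5/2}(-\zeta).$$

**Remark 6.** The function $\mathcal G$ is that of Derrida and Lebowitz [5], and $\kappa$ agrees with twice the Gwa–Spohn constant $6.509\ldots$ in the gap of TASEP [10, 17]. The equation $a_z(\xi)=0$ is the formal scaling limit of the Bethe equations for the lifted TASEP and for hard rods [8, 9]. Those equations guided our construction but are not used in the proofs. Determinants built from Brownian hitting kernels are familiar from the KPZ fixed point [16] and its periodic version [2]. Here the walker enters as one derivative inserted in the kernel.

For $s=0$, the limit points in Theorem 4 are the candidates for the true self-repelling motion [20] on the circle discussed in [7, Remark 8]. We do not need or prove their uniqueness. In Theorems 3–5 the limit $n\to\infty$ comes first.

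## 2 Application to Markov Chain Monte Carlo methods

The process above is Event Chain Monte Carlo (ECMC) for the target $\mu$. We use the cost model of [7, Section 2]. One unit of time costs $\Theta(1)$ for ECMC, and $\Theta(n^{5/4})$ for randomised Hamiltonian Monte Carlo (HMC) with Verlet steps of size $n^{-1/4}$. On the harmonic chain, HMC does not depend on $b$, and its optimal relaxation time is $\Theta(n)$.

**Corollary 7.** *(i) For the harmonic chain with $n^{-1/8}\ll|b|\le b_0$, the cost per relaxation time of ECMC without refreshment, in this cost model, is of larger order than that of optimally tuned HMC.*

*(ii) For every $W$ as in Section 1.1 and $b=s\sigma/\sqrt n$,*
$$\liminf_{s\to\infty}\,\liminf_{n\to\infty}\frac{t_{\rm rel}}{s^2\sigma n^{3/2}}\ge\frac1\kappa .$$

*Proof.* Part (i) follows from Theorem 1, since $b^2n^{5/2}\gg n^{9/4}$. If $\lambda\neq0$ in Theorem 3, invariance of $\hat\mu$ forces $\hat\mu(f_n)\to0$. Hence $\liminf t_{\rm rel}/(\sigma n^{3/2})\ge1/|\operatorname{Re}\lambda|$, and Theorem 5(i) gives (ii). ∎

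The advantage over HMC in [7, Corollary 9] is obtained at zero tension and with refreshment. Without refreshment, any fixed non-zero tension reverses the comparison, although the target is the same.

## 3 A slow observable for the harmonic chain

In this section $W(y)=y^2/2$, $|b|\le b_0$, and $n$ is large.

### 3.1 An exact identity

Given $D\in\mathbb R^n$, join consecutive values by independent Brownian bridges of variance $2$ per unit length. Let $\Psi(D)$ be the expected maximum of the resulting loop, and let $\tau\in\mathbb R/n\mathbb Z$ be the location of the maximum. For a level $y$, put
$$h_i=(y-D_i)_+,\qquad w_i=e^{-h_ih_{i+1}}\prod_{j\ne i}\big(1-e^{-h_jh_{j+1}}\big),\qquad[g]_i=\int g\,w_i\,dy .$$
The bridge over $[i,i+1]$ exceeds $y$ with probability $e^{-h_ih_{i+1}}$. Thus, with $r_i=[h_{i+1}]_i$ and $l_i=[h_i]_i$, the probability that $\tau\in[i,i+1]$ is $\pi_i=r_i+l_i$.

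Each $w_i$ is continuous and vanishes for $y\le\max D$, so we may differentiate under the integral. This gives
$$\partial_i\Psi=r_i+l_{i-1},\qquad\partial_i(r_i-l_{i-1})=[h_{i+1}^2]_i-[h_{i-1}^2]_{i-1},\qquad[h_{i+1}^2]_i-[h_i^2]_i=-D_i'\,\pi_i .\tag{2}$$
In the second identity, the two terms containing $h_{i-1}h_{i+1}$ cancel. The third uses $h_{i+1}-h_i=-D_i'$.

Let $d^i\in\mathbb R^n$ be the vector whose $j$-th entry is the fractional part of $(i-j)/n$. Then $d^i=d^{i-1}-e_i+\mathbf 1/n$ and $(d^i)'_j=1_{j=i}-1/n$. Put $R_i=\partial_{d^i}\Psi+r_i\in[0,2]$. By (2),
$$R_{i+1}-R_i=\tfrac1n-\pi_i,\qquad\partial_iR_i=\partial_{d^i}r_i+[h_{i+1}^2]_i+\partial_{d^{i-1}}l_{i-1}-[h_{i-1}^2]_{i-1}.\tag{3}$$

Let $\psi\sim\mu$ be independent of $\ell$, and write $\langle\cdot\rangle_\pm$ for the average over $\psi$ with $D=\pm(\ell-\psi)$. Define
$$F^\pm(\ell,i)=\langle\pm b\Psi+R_i\rangle_\pm-i/n .$$

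If $\ell,\psi\sim\mu$ are interpolated by standard Brownian bridges, they become independent Brownian loops, and $\pm(\ell-\psi)$ is interpolated as above. Let $\tau^\pm$ be the corresponding maximisers, and let $O_i$ be the sum of the oscillations of the two loops on $[i-5,i+5]$. We call functions $Y_i(\ell)$ *small* if
$$|Y_i|\le C\sum_\pm\mathbb E\big[(1+O_i)^C\,1\{|\tau^\pm-i|\le3\}\,\big|\,\ell\big].$$

**Lemma 8.** *If $Y_i$ is small, then $\mu\big((1+|v_i|)Y_i^2\big)\le Cn^{-3/2}$.*

*Proof.* Treat each sign separately. By Jensen's inequality we may condition on the whole loop $\ell$, and we write the square using two independent copies $\psi^1,\psi^2$. On $[i-n/4,i+n/4]$, the increments of the three loops have bounded density with respect to those of independent Brownian motions, so we may work with the latter. Condition on the increments in $[i-5,i+5]$, and let $O$ be their total oscillation.

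If both maximisers are within distance $3$ of $i$, then on each side of this window neither of the differences $\pm(\ell-\psi^j)$ rises by more than $O$. The two differences have correlation $1/2$. So this requires a planar Brownian motion, started on the bisector of a wedge of angle $2\pi/3$ within distance $CO$ of the apex, to stay in the wedge for time $n/4-5$. In a wedge of angle $\alpha$, the survival probability decays like $t^{-\pi/(2\alpha)}$ [3]. By scaling, each side contributes at most $C(O^2/n)^{3/4}$. The two sides are independent, and $O$ has all moments. ∎

**Lemma 9.** *There are small functions $c_i^\pm,y_i^\pm$, invariant under adding constants to $\ell$, such that $\tilde F^\pm(\cdot,i)=F^\pm(\cdot,i)+c_i^\pm$ has small gradient $\nabla\tilde F^\pm(\cdot,i)$ and*
$$\hat{\mathfrak L}\tilde F^\pm(\cdot,i)=v_iy_i^\pm-v_{i-1}y_{i-1}^\pm .$$

*Proof.* By (3), $\nabla F^\pm(\cdot,i)=-\langle\pi_i\rangle$, which is small. If $g$ is invariant under adding constants, Gaussian integration by parts gives $\pm\langle\partial_{d^i}g\rangle=-\langle\psi_i'g\rangle$, because $\sum_j\psi_j'(d^i)_j'=\psi_i'$. Hence $\partial_{\ell_i}F^\pm(\cdot,i)=H_i+\bar H_{i-1}$, where
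$$H_i=\big\langle(b-\psi_i')r_i\pm[h_{i+1}^2]_i\big\rangle,\qquad\bar H_i=\big\langle(b-\psi_i')l_i\mp[h_i^2]_i\big\rangle .$$
The last identity in (2) gives $H_i+\bar H_i=-v_i\langle\pi_i\rangle$. Adding the jump terms, we obtain
$$\hat{\mathfrak L}F^\pm(\cdot,i)=J_i-J_{i-1},\qquad J_i=H_i-(v_i)_-\langle\pi_i\rangle .$$

Since $(h_i+h_{i+1})w_i$ is the density of the maximum on the event $\tau\in[i,i+1]$, the function $H_i$ is small. So are its derivatives in $\ell_i$ and $\ell_{i+1}$, by integration by parts in $\psi$.

It remains to make $J_i$ vanish where $v_i=0$. The operators $\delta_i=\partial_{\ell_i}+v_i-v_{i-1}$ commute, being conjugates of $\partial_{\ell_i}$ by the density of $\mu$. For any function $c(\ell,i)=c_i(\ell)$,
$$\hat{\mathfrak L}c(\cdot,i)=\delta_ic_i+Q_i-Q_{i-1},\qquad Q_i=(v_i)_-c_{i+1}-(v_i)_+c_i .$$
Take $\omega_i=v_i^2H_i/2$ and $c_i=\delta_{i+1}\omega_i-\delta_{i-1}\omega_{i-1}$, which is small. Adding $c$ to $F^\pm$ replaces $J_i$ by $J_i+\delta_i\delta_{i+1}\omega_i+Q_i$. This is $v_i$ times a small function, since
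$$\delta_i\delta_{i+1}\omega_i=-H_i+v_i(\delta_i-\delta_{i+1})H_i+\tfrac12v_i^2\,\delta_i\delta_{i+1}H_i .\qquad∎$$

### 3.2 Proof of Theorem 1

Write $(\cdot,\cdot)$ for the inner product in $L^2(\hat\mu)$, and let $\mathcal D(g)=\frac12\hat\mu\big(|v_i|(\nabla g)^2\big)$. The profile moves at bounded speed and the rates are locally Lipschitz. Expanding in the number of jumps shows that $\hat P_t$ preserves the compactly supported Lipschitz functions, so these form a core. On this core, integration by parts gives
$$(\hat{\mathfrak L}+\hat{\mathfrak L}^*)g(\cdot,i)=|v_i|\nabla g(\cdot,i)-|v_{i-1}|\nabla g(\cdot,i-1).$$
By Fatou's lemma, $\mathcal D(g)\le-(g,\hat{\mathfrak L}g)$ on the whole domain. If $k(\cdot,i)=v_iy_i-v_{i-1}y_{i-1}$ with $y_i$ small, then summation by parts and Lemma 8 give
$$|(g,k)|\le Cn^{-3/4}\,\mathcal D(g)^{1/2}.\tag{4}$$

**The relaxation time.** The function $\tilde F^+-\tilde F^-$ is periodic in $i$ and invariant under adding constants to $\ell$. Let $f$ be this function minus its mean. By Lemma 9 and integration by parts against the core, $f$ lies in the domain of $\hat{\mathfrak L}^*$, and
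$$\hat{\mathfrak L}^*f(\cdot,i)=v_iy_i-v_{i-1}y_{i-1}\tag{5}$$
with $y_i$ small. Since $\int_0^\infty\mathcal D(\hat P_rg)\,dr\le\|g\|^2/2$, (4) yields
$$|(\hat P_tg-g,f)|\le C\sqrt t\,n^{-3/4}\|g\| .\tag{6}$$

Up to a constant and a term bounded in $L^2$, $f$ equals $b(\langle\Psi\rangle_++\langle\Psi\rangle_-)$. The sum in brackets has $L^2$ norm at most $C\sqrt n$. By Jensen's inequality it is at least $\max\ell-\min\ell$, which exceeds $2C\sqrt n$ with probability bounded below. Its variance is therefore of order $n$, and
$$c|b|\sqrt n-C\le\|f\|\le C(1+|b|\sqrt n).$$
If $|b|\sqrt n$ exceeds a large constant, (6) with $g=f$ proves (i).

Otherwise $T_n=O(n^{3/2})$, and we argue as in [7, Theorem 4]. The function $g=\ell_0$ has norm of order $\sqrt n$, while $\|\hat P_tg-g\|\le t\|\hat{\mathfrak L}g\|\le t/\sqrt n$. This proves (i).

**The upper bound in (ii).** Let $k=\hat{\mathfrak L}\tilde F^+$. The increment of $\tilde F^+(L,X)$ over $[0,t]$ is the sum of a martingale and the time integral of $k$. By Lemma 8, the martingale has variance at most $Ctn^{-3/2}$.

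With $g_r=\int_0^r\hat P_uk\,du$, the time integral has second moment $2\int_0^t(g_r,k)\,dr$. Since $\partial_rg_r=\hat{\mathfrak L}g_r+k$, we have $\int_0^t\mathcal D(g_r)\,dr\le\int_0^t(g_r,k)\,dr$. Together with (4), this bounds the second moment by $Ctn^{-3/2}$.

Finally, $\tilde F^+(L(t),X(t))$ equals $(bt-X(t))/n$ plus a stationary process of variance at most $C(1+b^2n)$. Hence $\operatorname{Var}(X(t)-X(0))\le C\sqrt n\,(t+T_n)$.

**The lower bound in (ii).** Attach the mark $-y_i$ from (5) to every jump across the edge $\{i,i+1\}$, and let $N_t$ be the compensated sum of the marks. The martingale $\Xi_t=f(L(0),X(0))+N_t$ is centred, and $\mathbb E\,\Xi_t^2\le Cn^{-3/2}(T_n+t)$.

For $g$ in the core, consider the martingale $r\mapsto\hat P_{t-r}g(\mathcal L(r),X(r))$. Its covariation with $N$ grows at the mean rate
$$\hat\mu\big(v_iy_i\nabla\hat P_{t-r}g\big)=-(\hat{\mathfrak L}\hat P_{t-r}g,f).$$
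Integrating gives $\mathbb E[g(\mathcal L(t),X(t))\,\Xi_t]=(g,f)$, and this extends to all $g\in L^2(\hat\mu)$. The walker has drift $B=(v_i)_--(v_{i-1})_+$. By Lemma 8 and $\hat\mu(f)=0$,
$$t^{-1}\,\mathbb E[(X(t)-X(0))\,\Xi_t]=(B,f)+\hat\mu(v_iy_i)=-\hat\mu\big(\ell_i'(F^+-F^-)\big)+O(n^{-3/4}).$$

Sum by parts, and use $\nabla F^\pm=-\langle\pi_i\rangle_\pm$ and $\mathbb E[\ell\mid D]=\pm D/2$. The main term becomes $-n^{-1}\mathbb E\,D_{\lceil\tau\rceil}$. Now
$$\mathbb E\,D_{\lceil\tau\rceil}\ge\mathbb E\,\Psi(D)-C\sqrt{\log n}\ge c\sqrt n .$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}(X(t)-X(0))\ge c\sqrt n\,t^2/(T_n+t)$. ∎

## 4 Construction of the eigenfunctions

From now on $\ell\in C(\mathbb T)$ is viewed as a periodic function, $\|\ell\|$ is its supremum norm, and $x\in\mathbb R$. Constants may depend on $s$ and on the root configuration. We write $e_\xi(h)=e^{\xi h}$ and $\langle g,k\rangle=\int gk\,dh$.

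### 4.1 Killed heat kernels

Let $G_t=e^{t\partial^2/2}$. For $p<q$, let $K_{p,q}(\alpha,\beta)$ be $G_{q-p}(\alpha,\beta)$ times the probability that the Brownian bridge from $(p,\alpha)$ to $(q,\beta)$ stays strictly above $\ell$. This probability is non-decreasing in $\alpha$ and $\beta$. For $p<x<q$ we can therefore define the Stieltjes integral
$$M_{p,q}(\alpha,\beta)=\int K_{p,x}(\alpha,h)\,(d_h-s\,dh)K_{x,q}(h,\beta).$$
By the Markov property, $K_{p',p}M_{p,q}K_{q,q'}=M_{p',q'}$.

Call $(\ell,x)$ *regular* if Brownian motions started at $(x,\ell(x))$, to the left and to the right, almost surely go strictly below $\ell$ immediately. This holds if $\ell$ is Lipschitz. It also holds $\hat\mu_\infty$-almost surely, since the difference of two independent Brownian motions changes sign immediately.

Call a kernel *banded* if it is bounded by $Ce^{-c(\alpha-\beta)^2}$. Call it *$R$-localised* if this bound holds with the extra factor $e^{-c(|\alpha|-R)_+^2}$. Inserting the weight $e^{(|h|-R)_+}$ and its inverse writes a product of a banded and an $R$-localised kernel as a product of two Hilbert–Schmidt operators. Such a product therefore has trace norm at most $C(1+R)$, and its trace is the integral over the diagonal. Almost everywhere convergence of the factors, with uniform bounds, implies convergence in trace norm.

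**Lemma 10.** *Let $x-p$ and $q-x$ range over a compact subset of $(0,\infty)$.*

*(i) The kernels $K_{p,q}$ and $M_{p,q}$ are banded, uniformly in $\ell$. They vanish unless $\alpha>\ell(p)$ and $\beta>\ell(q)$. They differ from $G_{q-p}$ and $(\partial-s)G_{q-p}$, respectively, by at most $C\exp\big(-c(\alpha-\beta)^2-c(\alpha-\max\ell)_+^2\big)$.*

*(ii) If $\alpha\ne\ell(p)$ and $\beta\ne\ell(q)$, then $K_{p,q}(\alpha,\beta)$ is continuous at $\ell$, and $M_{p,q}(\alpha,\beta)$ is continuous at $(\ell,x)$ whenever this point is regular.*

*Proof.* As a function of $h$, $K_{x,q}(h,\beta)$ is a Gaussian times a monotone function with values in $[0,1]$. Its supremum and its variation on $[h,h+1]$ are thus at most $Ce^{-c(h-\beta)^2}$. The same argument applies to $G_{q-x}-K_{x,q}$. There the monotone factor is at most $\exp\big(-2(h-\max\ell)_+(\beta-\max\ell)_+/(q-x)\big)$. Summing over unit intervals proves (i).

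If the endpoints of a bridge are off $\ell$, then the minimum of the bridge minus $\ell$ has no atom at $0$. Indeed, given all other sine coefficients of the bridge, at most one value of the first coefficient makes the minimum zero. This proves continuity of $K$. At a regular point, $h\mapsto K_{p,x}(\alpha,h)$ is also continuous at $\ell(x)$. By monotonicity, the integrands defining $M$ converge locally uniformly, while the integrators converge weakly with locally bounded variation. This proves (ii). ∎

### 4.2 The determinant

Fix a root configuration. Let $T=(\partial-s)G_1$, so that $a_z(\partial)=1+zT$, and let $P$ be multiplication by $1_{(0,\infty)}$.

Since $\log a_z$ is a Schwartz function on $i\mathbb R$, there is a Wiener–Hopf factorisation $a_z=a_Ra_L$. Here $a_R^{\pm1}$ are bounded and analytic in the right half-plane, and $a_L^{\pm1}$ in the left half-plane. Consequently $A_0=1+zPTP$ is invertible on $L^2(\mathbb R)$ [13].

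Choose a cut point $y$ with $x-y\in[\frac14,\frac34]$. Put $M=M_{y,y+1}$, $A=1+zM$ and $V=z(M-T)$. On $L^2(\mathbb R)\oplus\mathbb C^m$, define
$$\Delta_y(\ell,x)=\det\begin{pmatrix}A_0^{-1}A&\big(A_0^{-1}Ve_{\xi_j}\big)_j\\ \big(\langle e_{-\eta_i},V\,\cdot\,\rangle\big)_i&\big(\langle e_{-\eta_i},Ve_{\xi_j}\rangle\big)_{ij}\end{pmatrix},\qquad F(\ell,x)=e^{\theta y}\Delta_y(\ell,x).\tag{7}$$

**Lemma 11.** *(i) The determinant is well defined, is continuous at regular points, and satisfies $|\Delta_y|\le e^{C(1+\|\ell\|)}$. If $m=0$ and $z$ is real and small, then $\Delta_y>0$ and $|\log\Delta_y|\le C|z|(1+\|\ell\|)$, with $C$ independent of $z$.*

*(ii) The function $F$ does not depend on $y$. Moreover, $F(\ell+r,x)=e^{-\lambda r}F(\ell,x)$ for $r\in\mathbb R$, and $F(\ell,x+1)=e^\theta F(\ell,x)$.*

*(iii) The function $F$ is non-zero on a set of positive $\hat\mu_\infty$-measure.*

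*Proof.* (i) For $0<\delta\le1/8$, write $M=KN$ with $K=K_{y,y+\delta}$ and $N=M_{y+\delta,y+1}$. Then
$$M-PTP=(K-PG_\delta)N+PG_\delta\big(N-(\partial-s)G_{1-\delta}P\big).\tag{8}$$
By Lemma 10, both differences are $R$-localised with $R=\max(\max\ell,|\ell(y)|)$. So $M-PTP$ has trace norm at most $C(1+R)$.

The kernel $V$ is banded and has Gaussian decay at $+\infty$, while $e_{\xi_j}$ and $e_{-\eta_i}$ decay at $-\infty$. Hence the last $m$ rows and columns in (7) have norm at most $e^{C(1+R)}$. Divide them by this number and use $|\det(1+B)|\le e^{\|B\|_1}$ to obtain the bound. Continuity follows from Lemma 10(ii). For $m=0$ and small $z$, the remaining claims follow from the expansion
$$\log\Delta_y=\sum_{k\ge1}\frac{(-1)^{k+1}z^k}k\operatorname{tr}\big(M^k-(PTP)^k\big).\tag{9}$$

(ii) The last identity follows from the first claim by periodicity of $\ell$. We begin with $m=0$. By analyticity on $\Omega$, we may assume that $z$ is small.

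Raising $\ell$ by $r$ translates the diagonal of $M^k$ by $r$. This diagonal vanishes near $-\infty$ and tends to
$$T^k(0,0)=\frac1{2\pi i}\int_{i\mathbb R}(\xi-s)^ke^{k\xi^2/2}d\xi$$
at $+\infty$. So the $k$-th trace in (9) changes by $-rT^k(0,0)$, and $\log\Delta_y$ changes by $-r\lambda$.

Moving the cut to $y+\delta$ replaces $KN$ by $NK$. With $B=N(KN)^{k-1}$, the $k$-th trace changes by
$$\operatorname{tr}(BK-KB)=\lim_{H\to\infty}\iint K(\alpha,\beta)B(\beta,\alpha)\big(1_{\beta<H}-1_{\alpha<H}\big)\,d\alpha\,d\beta .$$
By Lemma 10(i), we may replace $K$ and $B$ in this limit by the corresponding convolution kernels. Integrating at fixed $\alpha-\beta$ then produces the kernel $(\alpha-\beta)G_\delta(\alpha,\beta)$, which is that of $-\delta\,\partial G_\delta$. The limit is therefore $-\delta(\partial T^k)(0,0)$, and $\log\Delta_y$ changes by $-\delta\theta$. This proves (ii) for $m=0$.

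Now let $m\ge1$. For fixed $(\ell,x)$, the operator $A$ is invertible outside a discrete set of $z\in\Omega$. By continuity of (7) and of the zeros of $a_z$, we may assume that it is invertible. Let $u_\xi=e_\xi-A^{-1}Ve_\xi$, the unique solution of $Au=0$ in $e_\xi+L^2$. By Schur's formula, $\Delta_y$ is the determinant for $m=0$ multiplied by $\det[S(\eta_i,\xi_j)]$, where
$$S(\eta,\xi)=\langle e_{-\eta},Vu_\xi\rangle=-\langle e_{-\eta},a_z(\partial)u_\xi\rangle .$$
Raising $\ell$ by $r$ multiplies $S(\eta,\xi)$ by $e^{(\xi-\eta)r}$.

Mark the objects for the cut $y+\delta$ by a tilde. From $AK=K\tilde A$ and uniqueness, $K\tilde u_\xi=e^{\delta\xi^2/2}u_\xi$. The function $g=(K-G_\delta)\tilde u_\xi$ is integrable against $|e_{-\eta}|$, so $\langle e_{-\eta},a_z(\partial)g\rangle=a_z(\eta)\langle e_{-\eta},g\rangle=0$. Hence
$$e^{\delta\xi^2/2}S(\eta,\xi)=-\langle e_{-\eta},G_\delta\,a_z(\partial)\tilde u_\xi\rangle=e^{\delta\eta^2/2}\tilde S(\eta,\xi).$$
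These two transformation rules give exactly the sums over roots in (1).

(iii) Take $y=0$, $x=1/2$ and $\ell=-k\operatorname{dist}(\cdot,\mathbb Z)$. As $k\to\infty$, the two differences in (8) tend to zero and remain uniformly $0$-localised. Thus $\Delta_0$ converges to $\det[S(\eta_i,\xi_j)]$ computed for $M=PTP$.

In that case, the two-sided Laplace transform of $u_\xi-e_\xi$ on $i\mathbb R$ is
$$\zeta\mapsto\frac{a_R(\xi)}{a_R(\zeta)(\zeta-\xi)} .$$
Indeed, by the Paley–Wiener theorem this choice makes $u_\xi$ vanish on the negative half-line and $a_z(\partial)u_\xi$ on the positive one. It follows that $S(\eta,\xi)=a_R(\xi)a_L(\eta)/(\xi-\eta)$. The resulting Cauchy determinant is non-zero.

So $F\ne0$ at some Lipschitz profile, which by (ii) we may take to have mean zero. The claim follows from continuity there and the full support of the Brownian bridge. ∎

### 4.3 Local approximation by minors

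Let $d((\ell,x),(\tilde\ell,\tilde x))=\max(\|\ell-\tilde\ell\|,|x-\tilde x|)$. For a state $Z^0=(\ell^0,x^0)$, let $\mathcal R(Z^0)$ be the set of states within distance $1/16$ of $Z^0$ whose profile equals $\ell^0$ outside $[x^0-\frac1{16},x^0+\frac1{16}]+\mathbb Z$.

Fix a smooth bump function, and call its rational translates and dilates *test functions*. A *minor* is a function
$$\mathcal M(\ell,x)=\det\big[\langle\varphi_i,M_{p,q}\,\tilde\varphi_j\rangle\big]_{i,j\le k},\qquad p\in\mathbb Q,\quad q=p+\tfrac12,\tag{10}$$
with test functions $\varphi_i,\tilde\varphi_j$. There are countably many minors. We call one *admissible* for $Z^0$ if $|x^0-p-\frac14|<\frac1{32}$, the $\varphi_i$ are supported in $(\ell^0(p),\infty)$, and the $\tilde\varphi_j$ are supported in $(\ell^0(q),\infty)$.

**Lemma 12.** *On $\mathcal R(Z^0)$, the function $F$ is a uniform limit of linear combinations of constants and admissible minors.*

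*Proof.* Use the cut $y=x^0-\frac12$ and an admissible $p$. In $M=K_{y,p}M_{p,q}K_{q,y+1}$, the outer factors are constant on $\mathcal R(Z^0)$. So the block operator in (7) has the form $B_0+B_1EB_2$, where the $B_i$ are fixed and $E=M_{p,q}-M_{p,q}(Z^0)$. The kernel $E$ is uniformly localised and supported in $(\ell^0(p),\infty)\times(\ell^0(q),\infty)$.

Let $\omega(h)=e^{-\gamma|h|}$ with $\gamma$ large. Then $B_1\omega$ and $\omega B_2$ are Hilbert–Schmidt, and $\omega^{-1}E\omega^{-1}$ is uniformly bounded. The functions $\varphi/\omega$, with $\varphi$ a test function supported in a given half-line, are total in $L^2$ of that half-line. Approximating $B_1\omega$ and $\omega B_2$ by finite-rank operators, we therefore approximate $B_1EB_2$, uniformly in trace norm, by finite sums $\sum_{ij}\langle\varphi_i,E\tilde\varphi_j\rangle\,g_i\otimes k_j$ with fixed $g_i,k_j$.

Absorb the contribution of $M_{p,q}(Z^0)$ into $B_0$. For fixed $B$, the determinant $\det(B+\sum m_{ij}\,g_i\otimes k_j)$ is a linear combination of $1$ and the minors of the matrix $(m_{ij})$. For invertible $B$ this follows from the Cauchy–Binet formula, and in general by continuity. ∎

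## 5 The martingale property

Here $W$ is general and $b=s\sigma/\sqrt n$. Under $\mu$, the $v_i$ are independent with law $\rho$, conditioned to sum to $-s\sigma\sqrt n$. By the local limit theorem, any $3n/4$ of them have uniformly bounded density with respect to the product law. We use this to transfer estimates from the product law to $\mu$. It also gives $\limsup_n\mathbb E\,e^{K\|\ell_0^n\|}<\infty$ for every $K$.

### 5.1 The Ray–Knight description

Consider the walk on an interval of sites, with jumps out of the interval suppressed. It agrees with the walk on the circle until it reaches an endpoint. We use the edge decomposition of Tóth [18] and Tóth and Vető [19].

The curve $(L_i,L_{i+1})$ is a staircase. It moves horizontally while $X=i$ and vertically while $X=i+1$. It turns at the respective rates $W'(v_i)_-$ and $W'(v_i)_+$, and after a pause it resumes in the same direction. Given the initial state, the walk can thus be built from independent staircases, one for each edge. Each has infinitely many turns, so all $L_i$ tend to infinity.

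For $i\ge X(0)$, the staircase is the graph of a non-decreasing right-continuous function $\Phi_i$. For $X(0)\le j<k$,
$$L_k(t)=\Phi_{k-1}\circ\dots\circ\Phi_j(L_j(t))\qquad\text{whenever }X(t)\le j.\tag{11}$$
A sequence with $\Gamma_{i+1}=\Phi_i(\Gamma_i)$ is called a *line*. The initial profile is a line. Mirror statements hold to the left of $X(0)$.

The process $v_i(r)=\Phi_i(L_i(0)+r)-L_i(0)-r-b$ is Markov and starts at $v_i$. It decreases at unit speed and jumps at rate $W'(v)_-$. After a jump it exceeds $y\ge0$ with probability $e^{W(0)-W(y)}$. It regenerates on passing through $0$, and one cycle passes a level $y\in\mathbb R$ with probability $e^{W(0)-W(y)}$. Its invariant law is therefore $\rho$.

The cycle length has a density and an exponential moment. Such a regenerative process converges exponentially fast in total variation [1, Section VII.2]. So under the product law the $v_i(\cdot)$ are independent stationary processes, and
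$$\big\|\operatorname{Law}\big(v_i(r_0),\dots,v_i(r_k)\big)-\rho^{\otimes(k+1)}\big\|_{\rm TV}\le Cke^{-cr}\quad\text{if all }r_{j+1}-r_j\ge r.\tag{12}$$
By stationarity, every line is a random walk with steps of law $\rho$ shifted by $b$. The gap between two ordered lines is a non-negative martingale.

**Lemma 13.** *For $\delta\le1/4$ and $\varepsilon>0$,*
$$\limsup_n\mathbb P\Big(\sup_{t\le\varepsilon}|X^n_t-X^n_0|\ge\delta\Big)\le Ce^{-c\delta^3/\varepsilon^2}.$$

*Proof.* It suffices to treat exit to the right under the product law. The gap between a line and the initial profile satisfies $D_{i+1}=D_i+v_i(D_i)-v_i(0)$. We have
$$\inf_{d>0}\Big(\mathbb P_d(D_1=0)+\mathbb E_d\big[(D_1-d)^2\wedge1\big]\Big)>0 .$$
For bounded $d$ this holds because $v_0(0)>d$ forces $D_1=0$. For large $d$ it follows from (12).

Hence the concave function $1_{d>0}+R^2-(R-d)_+^2$ of the gap decreases in expectation by at least a fixed constant per step while $0<d\le R-1$. Optional stopping and the maximal inequality give
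$$\mathbb P_d(D_k>0)\le\frac{C(1+Rd)}k+\frac d{R-1}.$$
Take $R=\sqrt k$ and $d=c_1\sqrt k$ with $c_1$ small. By Kolmogorov's inequality, the gap is likely to stay above $d/2$ for $c_2k$ steps if $c_2$ is small. So for large $k$, with probability at least $3/4$, we have both $D_k=0$ and $\sum_{i<k}D_i\ge ck^{3/2}$.

Split the $\delta n$ edges to the right of $X(0)$ into $N$ blocks of length $k$, and start such a gap at the left end of each block. The events just described are independent. If one occurs, then by (11) the walker spends time at least $ck^{3/2}$ in that block before reaching its right end. Except with probability $e^{-cN}$, the rescaled exit time is thus at least $c\delta^{3/2}N^{-1/2}$. Choose $N$ to be the integer part of a small multiple of $\delta^3/\varepsilon^2$. ∎

The function $\ell^n_{t+\varepsilon}-\ell^n_t$ is non-negative and has integral $\varepsilon$. Its supremum is at most $\sqrt\varepsilon$ plus the moduli of continuity of the two profiles at scale $\sqrt\varepsilon$. Together with stationarity and Lemma 13, this shows that $Z^n$ is tight with continuous limit points $Z=(\ell,X)$. Each limit point has the following properties.

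- The pair $(\ell_t-t,X_t\bmod1)$ has law $\hat\mu_\infty$.
- The value $\ell_t(y)$ is constant on time intervals in which $X$ avoids $y+\mathbb Z$.
- For all $r>0$ and $k$, $\mathbb P\big(\sup_{u\le\varepsilon}d(Z_{t+u},Z_t)>r\big)=O(\varepsilon^k)$ uniformly in $t$.
- The variable $\sup_{u\le t}|X_u|$ has all exponential moments. This follows by splitting $[0,t]$ into $N$ pieces and using Lemma 13 with $\delta=1/4$.

Let $\chi_n$ be arbitrary functions of the initial state with $|\chi_n|\le1$. Fix a limit point $(\chi,Z)$ of $(\chi_n,Z^n)$, and put $\mathcal F_t=\sigma(\chi,Z_u:u\le t)$.

### 5.2 Determinantal martingales

For a minor (10), let $\mathcal U_r$ be the open set of states with $p+r<x<q-r$ for which the supports of the $\varphi_i$ lie strictly above $\ell(p)$, and those of the $\tilde\varphi_j$ strictly above $\ell(q)$. We set $\mathcal M=0$ outside $\mathcal U_{1/32}$. It is then a bounded function.

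**Lemma 14.** *If $Y$ is $\mathcal F_t$-measurable, $|Y|\le1$, and $Y=0$ unless $Z_t\in\mathcal U_{1/8}$, then*
$$\big|\mathbb E\big[Y\big(\mathcal M(Z_{t+\varepsilon})-\mathcal M(Z_t)\big)\big]\big|\le C_{\mathcal M}\,\varepsilon^2 .$$

*Proof.* Put $g_i=e^{s^2/4}e_s\varphi_i$ and $\tilde g_j=e_{-s}\tilde\varphi_j$. For the walk confined to $[np,nq]$, with endpoints rounded to sites, define
$$\mathcal W_{ij}=\int_0^\infty g_i(\ell^n_u(p))\,d_u\,\tilde g_j(\ell^n_u(q)).$$
Let $\mathcal M_n$ be the expectation of $\det\mathcal W$, as a function of the starting state. It is uniformly bounded. Nothing contributes to $\mathcal W$ before the walker reaches an endpoint. So until that time $\mathcal M_n(Z^n)$ is a martingale, also for the walk on the circle.

We claim that, for each fixed $t$,
$$(\mathcal M_n-\mathcal M)(Z^n_t)\,1\{Z^n_t\in\mathcal U_{1/32}\}\to0\quad\text{in probability}.\tag{13}$$
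Given (13), the lemma follows for continuous $Y$ from Lemma 13 with $\delta=1/16$ and the almost sure continuity of $\mathcal M$. It follows for measurable $Y$ by approximation.

Both $\mathcal M_n$ and the expression (10) are uniformly Lipschitz under vertical shifts of the profile, and $\mathcal U_{1/32}$ is stable under downward shifts. It therefore suffices to prove (13) under the product law, with starting points converging to some $x$ and with a fixed initial height at the starting point.

*Step 1: convergence of lines.* Let $A_n(h)$ and $B_n(h)$ be the rescaled values at $p$ and $q$ of the lines that leave the starting point at rescaled height $h$. By (11),
$$\mathcal W_{ij}=\int g_i(A_n(h))\,d\,\tilde g_j(B_n(h)).$$

Consider finitely many lines $\Gamma^1\le\dots\le\Gamma^N$ going right, started at distinct rescaled heights above the initial profile $\Gamma^0$. Call $\Gamma^r$ *free* until $\Gamma^r-\Gamma^{r-1}$ first drops below $n^{1/4}$. By (12), the next steps of $\Gamma^0$ and the free lines are independent, up to a total variation error $Ce^{-cn^{1/4}}$. Couple step by step, keeping the step of $\Gamma^0$ unchanged. With probability tending to one, the free lines then agree with independent random walks that are independent of the entire initial profile. Once a line is no longer free, its gap stays below $n^{3/8}$ with probability at least $1-n^{-1/8}$, by the maximal inequality.

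By Donsker's theorem, in the limit each line follows an independent Brownian motion with drift $s$ until it meets the line below, and then merges with it. Merging takes place at the first meeting because the lines are ordered, whereas independent Brownian motions cross immediately. The same holds to the left, with drift $-s$.

The coupling shows that this convergence holds, along subsequences, jointly with any bounded functions $\gamma_n$ of the initial profile, and that the Brownian motions are independent of the limit $(\gamma,\ell)$. Given $(\gamma,\ell)$, the limiting monotone functions $A,B$ are independent. Their one-point laws are continuous in $h$, including at $h=\ell(x)$ by regularity. So they have no fixed discontinuities, and hence almost surely no common ones. Therefore $\mathcal W_{ij}$ converges to $\int g_i(A)\,d\tilde g_j(B)$.

*Step 2: the expected determinant.* Condition on $\ell$. The variables $B(h)$ are endpoints of coalescing copies of a continuous strong Markov process: Brownian motion with drift, which follows $\ell$ after hitting it. By the argument of Karlin and McGregor [11],
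$$\mathbb E\det\big[\tilde g_j(B(h_r))\big]_{j,r}=\det\big[\mathbb E\,\tilde g_j(B(h_r))\big]_{j,r}$$
for all $h_1,\dots,h_k$. Indeed, the right side is the expected determinant for independent copies. The two systems agree until two paths meet, and after a meeting both contribute zero by antisymmetry. The same identity holds for $A$.

Approximate the Stieltjes integrals by Riemann sums, which are uniformly bounded, and apply the Cauchy–Binet formula. Independence of $A$ and $B$ gives
$$\mathbb E[\det\mathcal W\mid\ell]=\det\Big[\int\mathbb E\,g_i(A(h))\;d\,\mathbb E\,\tilde g_j(B(h))\Big].$$

On $\mathcal U_{1/32}$, lines that have merged with $\ell$ contribute nothing. By Girsanov's theorem, the remaining parts of the laws of $A(h)$ and $B(h)$ have densities
$$e^{s(h-\alpha)-s^2(x-p)/2}K_{p,x}(\alpha,h)\qquad\text{and}\qquad e^{s(\beta-h)-s^2(q-x)/2}K_{x,q}(h,\beta).$$
So the last determinant equals $\mathcal M(\ell,x)$. Taking $\gamma_n$ to be the sign of the expression in (13) proves (13). ∎

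**Lemma 15.** *For every root configuration, $F(Z_t)$ is an $(\mathcal F_t)$-martingale.*

*Proof.* Fix $t$ and $\varepsilon$. Let $\tau_k$ be the first time in the grid $t+\varepsilon\mathbb N/k$ at which $d(Z,Z_t)>1/32$, capped at $t+\varepsilon$. Let $E_k$ be the event that $d(Z,Z_t)\le1/16$ throughout $[t,\tau_k]$. Then $\mathbb P(E_k)\to1$, and $Z_{\tau_k}\in\mathcal R(Z_t)$ on $E_k$.

Summing Lemma 14 over the grid steps shows that
$$\mathbb E\big[\big(\mathcal M(Z_{\tau_k})-\mathcal M(Z_t)\big)1_{E_k}\,\big|\,\mathcal F_t\big]\to0$$
in $L^1$, on the event that $\mathcal M$ is admissible for $Z_t$. Along a subsequence this holds almost surely for all minors at once. Under a regular conditional probability given $\mathcal F_t$, Lemma 12 then gives the same convergence for $F$.

Let $E$ be the event that $d(Z,Z_t)\le1/32$ throughout $[t,t+\varepsilon]$. On $E$ we have $\tau_k=t+\varepsilon$, so
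$$\big|\mathbb E\big[\big(F(Z_{t+\varepsilon})-F(Z_t)\big)1_E\,\big|\,\mathcal F_t\big]\big|\le2\sup_{\mathcal R(Z_t)}|F|\;\mathbb P(E^c\mid\mathcal F_t).$$
By Lemma 11(i), the supremum is at most $e^{C(1+|X_t|+\|\ell_t\|)}$, which is bounded in $L^2$ locally uniformly in $t$. Since $\mathbb P(E^c)=O(\varepsilon^4)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\big|\mathbb E[F(Z_{t+\varepsilon})-F(Z_t)\mid\mathcal F_t]\big|=O(\varepsilon^2).$$
Sum over a partition and let its mesh tend to zero. ∎

### 5.3 Eigenvalues and cumulants

*Proof of Theorem 3.* Let $f$ be the restriction of $F$ to mean-zero profiles. By Lemma 11 it is non-zero and periodic in $x$, and $F(Z_t)=e^{-\lambda t}f(\ell_t-t,X_t)$. Moreover, $f$ is almost everywhere continuous, and $f_n$ is bounded in $L^4(\hat\mu)$ for large $n$. This gives convergence of the norms.

Put $g_n=\hat P_{t\sigma n^{3/2}}f_n-e^{\lambda t}f_n$, and choose $\chi_n$ so that $\chi_ng_n=|g_n|$. Along any subsequence on which $(\chi_n,Z^n)$ converges, Lemma 15 gives
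$$\|g_n\|_{L^1(\hat\mu)}\to e^{\lambda t}\,\mathbb E\big[\chi\big(F(Z_t)-F(Z_0)\big)\big]=0 .$$
Interpolation with the $L^4$ bound gives convergence in $L^2$.

To find infinitely many eigenvalues, take $z=-e^{-J\omega}$, where $J$ is a large integer and $\omega$ lies in a small disc about $\omega_0=2\pi/\sqrt3$. The zeros of $a_z$ solve
$$\xi^2/2+\log(\xi-s)=J\omega+2\pi ij,\qquad j\in\mathbb Z .$$
For $j=J+r$ and $j=-J-r$ with $r=1,2,3$, the contraction principle gives distinct solutions, analytic in $\omega$, with
$$\xi_r\sim\sqrt{2J(\omega+2\pi i)},\qquad\eta_r\sim-\sqrt{2J(\omega-2\pi i)} .$$
At a zero, $e^{-\xi^2/2}=-z(\xi-s)$. The integrals in (1) tend to zero as $J\to\infty$. Hence, uniformly on the disc,
$$e^\theta=(1+o(1))\prod_{r=1}^3\frac{\xi_r-s}{\eta_r-s}\;\longrightarrow\;-\Big(\frac{\omega+2\pi i}{\omega-2\pi i}\Big)^{3/2}.$$
The limit is non-constant and equals $1$ at $\omega_0$. By Hurwitz's theorem, $e^\theta=1$ has a solution for each large $J$. The corresponding eigenvalues satisfy $\operatorname{Re}\lambda\to-\infty$. ∎

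*Proof of Theorem 4.* Tightness was shown in Section 5.1. Take $m=0$ and $z$ real and small, and put $U_t=\Delta_{X_t-1/2}(\ell_t-t,X_t)$. Lemma 15 gives
$$\mathbb E\big[e^{\theta X_t}U_t\big]=e^{t\Lambda_s(\theta)}\,\mathbb E\big[e^{\theta X_0}U_0\big].\tag{14}$$
By Lemma 11(i), $U_t>0$, and $U_t^{\pm1}$ are bounded in every $L^r$ uniformly in $t$. Let $\underline\Lambda$ and $\overline\Lambda$ be the lower and upper limits of $t^{-1}\log\mathbb E\,e^{\theta X_t}$. For $r>1$, Hölder's inequality and (14) give
$$r\,\overline\Lambda(\theta/r)\le\Lambda_s(\theta)\le r^{-1}\underline\Lambda(r\theta).$$
Replace $\theta$ by $r\theta$ on the left and by $\theta/r$ on the right, and let $r\downarrow1$. This proves the first claim.

Expanding (1) gives $\lambda-s\theta=z^2/(8\sqrt\pi)+O(z^3)$, so
$$\Lambda_s(\theta)=s\theta+\tfrac{\sqrt\pi}4\theta^2+O(\theta^3).$$
Now take $\theta=w/\sqrt t$. Then $U_t^{\pm1}\to1$ in every $L^r$. The same use of Hölder's inequality gives $\mathbb E\,e^{w(X_t-st)/\sqrt t}\to e^{\sqrt\pi w^2/4}$ for all real $w$. ∎

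*Proof of Theorem 5.* Put $\varepsilon=1/s$ and $z=-\zeta\varepsilon$. Then $a_z=1+\zeta e^{g}$, where $g(\xi)=\xi^2/2+\log(1-\varepsilon\xi)$.

The integrand in $I[g]$ has the primitive $-\mathrm{Li}_2(-\zeta e^g)$, which vanishes at both ends of $i\mathbb R$. Also $g(\xi_j)-g(\eta_j)\in2\pi i\mathbb Z$. Hence $I[g]=2\pi ik$, with an integer $k$ that is constant under continuous deformation. Setting $\mathcal J=-\varepsilon^{-1}I[\log(1-\varepsilon\xi)]$, we obtain
$$\theta=2\pi ik+\varepsilon\mathcal J,\qquad\mathcal J=\lambda+\varepsilon\theta+\varepsilon^2I[\xi^3/3]+O(\varepsilon^3).\tag{15}$$

(i) At $\varepsilon=0$ and $\zeta=e^\nu$, the points $\xi_1=u+i\pi/u$ and $\eta_1=-u+i\pi/u$ are simple zeros of $1+\zeta e^{\xi^2/2}$. For this configuration $k=-1$, and the definitions of $u$ and $\kappa$ say that $\lambda=0$ and $I[\xi^3/3]=\kappa$.

For $(\zeta,\varepsilon)$ near $(e^\nu,0)$ with $\varepsilon>0$, we have $z\in\Omega$, and the two zeros continue analytically. At $\varepsilon=0$, $\lambda$ is strictly increasing in real $\zeta$, so its zero is isolated. By Hurwitz's theorem there are $\zeta_\varepsilon\to e^\nu$ with $\mathcal J=0$. Then (15) gives $\theta=-2\pi i$ and $\lambda=2\pi i\varepsilon-(\kappa+o(1))\varepsilon^2$.

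(ii) For $m=0$ and small $\zeta$ we have $k=0$. With $w=s\theta=\mathcal J$, (15) gives
$$s^2(\lambda-w)=-w-I[\xi^3/3]+O(\varepsilon).$$
As $\varepsilon\to0$, termwise integration gives $\sqrt{2\pi}\,w\to-\mathrm{Li}_{3/2}(-\zeta)$ and $\sqrt{2\pi}\,I[\xi^3/3]\to\mathrm{Li}_{5/2}(-\zeta)$, uniformly on a disc about $\zeta=0$. The first limit is invertible near $0$, so the Taylor coefficients in $w$ converge. ∎
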